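# ON THE APPROXIMATE CORE OF THE UNDIRECTED NETWORK DESIGN GAME

Claude

*Autonomous unpublished manuscript*

**Abstract** The core of the network design game can be empty, so we ask how much of the total cost can be charged without giving any coalition a reason to leave. We consider undirected networks in which each edge has a fixed cost and a routing cost per unit of volume that is common to all commodities. For $h$ commodities with arbitrary endpoints and volumes, we prove that a fraction $1/((3+o(1))\ln\ln h)$ can always be charged. This order is best possible, even with unit volumes and fixed costs proportional to routing costs. When all commodities have a common source, the worst-case fraction is $1/((1+o(1))\ln\ln h)$. The previous guarantee, which is tight for the allocation obtained by Lagrangean relaxation, is of order $1/\log h$. Our guarantees are existence results, and they extend to concave edge costs.

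## 1 Introduction

In the network design game, customers share the cost of building a network and routing their commodities through it. An allocation is *stable* if no coalition pays more than a network of its own would cost. Megiddo [16] showed that a stable allocation of the whole cost need not exist, and Tamir [18] showed that one does exist for a continuous version of the game. Kubo and Kasugai [14] replaced the cost of each coalition by a Lagrangean lower bound and constructed a core allocation of the resulting game. Their proposal raises two questions. How close to the true cost can a lower bound game with a nonempty core be? Is the Lagrangean bound close to the best one?

Both questions concern the *core gap*, the ratio of the total cost to the largest total of a stable allocation. Caprara and Letchford [6] and Liu, Qi and Xu [15] developed methods for computing large stable allocations. The gap is bounded by a constant for Steiner forest games [1] and metric location games [12]. For games with $h$ commodities and both fixed and routing costs, the best bound known to us is $O(\log h)$. This is the set cover bound, which uses only subadditivity (see [17]). In undirected networks the Lagrangean bound is the natural multicommodity flow relaxation. Improving on Chekuri and Jain [7], Gholami and Hajiaghayi [11] recently proved that its integrality gap is $\Theta(\log h)$, even for a single source. Thus this relaxation cannot improve on the set cover bound.

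We answer both questions for undirected networks with costs on the edges, where the routing cost of a commodity is its volume times the length of its path. **The worst-case core gap is $\Theta(\log\log h)$.** It is at most $(3+o(1))\ln\ln h$, and for a single source it equals $(1+o(1))\ln\ln h$. It remains $\Omega(\log\log h)$ for unit volumes and proportional costs. Consequently, the Lagrangean allocation can collect as little as a fraction $O(\log\log h/\log h)$ of what could be collected stably. The restrictions on the model are needed: directed arcs, node costs, or arbitrary commodity-dependent routing costs (which [14] allows) each bring back a logarithmic gap. The doubly logarithmic bounds of [19] concern Nash equilibria under equal cost sharing, which is a different question.

For the upper bound we sample coalitions from a fractional cover, but stop when each commodity is unserved with probability $1/\mathrm{polylog}\,h$. The unserved commodities then make detours along the routes of served ones. The difficulty is that the failures can be arbitrarily correlated. We overcome it by comparing many independent samples: the obstacles to cheap detours in the different samples combine into one graph of large girth, so few of them can occur in any one sample.

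Several of our tools are borrowed. Counting by nets and girth comes from the online Steiner forest problem [4], [5] and from spanners [2], [13]. Centers defined by initial segments of fractional paths, scanned in order of length, are also used in [11]. Our lower bounds adapt constructions of Chuzhoy, Gupta, Naor and Sinha [8] and of Andrews [3], and the second also uses stopping sets from coding theory [9].

Section 2 defines the game. Section 3 proves the upper bounds. Section 4 proves the lower bounds and makes the comparison with the Lagrangean bound. Section 5 states what remains open.

## 2 Problem Definition and Preliminaries

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges. Each edge $e$ has a fixed cost $F_e\ge0$ and a routing cost, or *length*, $d_e\ge0$. We write $F(\cdot)$ and $d(\cdot)$ for sums over sets of edges. Each commodity $k\in K$ has a volume $q_k>0$, an origin $s_k$ and a destination $t_k\ne s_k$ in the same component of $G$. The game has a *single source* if all origins coincide.

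Each player in a finite set $N$ owns some commodities, and every commodity has at least one owner. Let $K(S)$ be the set of commodities with an owner in $S\subseteq N$. This covers the three cases of [14], in which the players are nodes that pay as senders, as receivers, or as both. The cost of $S$ is

$$(1)\qquad c(S)=\min\Big\{F\Big(\bigcup_{k\in K(S)}P_k\Big)+\sum_{k\in K(S)}q_k\,d(P_k)\Big\},$$

where $P_k$ ranges over the $s_k$–$t_k$ paths.

**Definition 1** *A vector $x\in\mathbb R^N$ is stable if $\sum_{i\in S}x_i\le c(S)$ for all $S\subseteq N$. Let $z(N)$ be the largest total of a stable vector. The core gap is $c(N)/z(N)$, or $1$ if $c(N)=0$. We denote by $\rho(h)$ its supremum over games with at most $h$ commodities, and by $\rho_1(h)$ its supremum over those with a single source.*

Since $c$ is monotone, the positive part of a stable vector is stable. Linear programming duality therefore gives

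$$(2)\qquad z(N)=\min\Big\{\sum_S\lambda_Sc(S)\ \Big|\ \lambda\ge0,\ \sum_{S\ni i}\lambda_S\ge1\ \ \forall i\in N\Big\}.$$

We call a feasible $\lambda$ a *fractional cover*.

Define $z(S)$ in the same way for the subgame on $S$. A stable vector of total $z(N)$ lies in the core of $(N;z)$. Conversely, any game $(N;\bar c)$ with $\bar c\le c$ and a nonempty core has $\bar c(N)\le z(N)$. Thus $z$ is the best lower bound for the purpose of [14]. If distinct commodities have distinct pairs of endpoints, as they do there, then $|K|<|V|^2$, so our upper bounds are also $O(\log\log|V|)$.

We need one standard fact about multigraphs. Loops and pairs of parallel edges count as cycles of length 1 and 2.

**Lemma 1** *Let $M$ be a multigraph on at most $2h$ vertices with no cycle of length at most $g$. Suppose that either $g=2\lceil\log_2 2h\rceil$, or $g=2$ and all edges share a vertex. Then $M$ has at most twice as many edges as vertices.*

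**Proof :** The second case is clear. In the first, a graph with more edges has a subgraph of minimum degree at least 3. In that subgraph a ball of radius $g/2$ has more than $2^{g/2}\ge2h$ vertices, which is impossible. ■

## 3 Approximate Core of Undirected Network Design Game

Let $|K|\le h$, with $h$ large. Since $c$ and $z$ are continuous in the edge costs, we may assume that all $F_e$ and $d_e$ are positive. Put

$$(3)\qquad \varepsilon=\frac1{\ln\ln h}\le\frac12,\qquad J=\lceil\log_2 2h\rceil,\qquad A=60g^2J,\qquad \Delta=\lceil\log_2A\rceil,$$

where $g=2$ if the game has a single source and $g=2J$ otherwise.

Fix an optimal fractional cover $\lambda$. For each $S$, fix optimal paths $P_{S,k}$ in (1), and let $E_S$ be their union. Then

$$(4)\qquad z(N)=\Phi+\sum_kq_kL_k,\qquad \Phi=\sum_S\lambda_SF(E_S),\qquad L_k=\sum_{S:\,k\in K(S)}\lambda_S\,d(P_{S,k}).$$

Call $S$ *good for* $k$ if $k\in K(S)$ and $d(P_{S,k})\le L_k/\varepsilon$. By Markov's inequality, the coalitions good for $k$ have total weight at least $1-\varepsilon\ge1/2$. In particular, one of them has $F(E_S)\le2\Phi$.

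Divide the commodities into classes
$$C_i=\{k\mid 2^{i-1}<L_k/\varepsilon\le2^i\}\qquad(i\in\mathbb Z),$$
and put
$$a_j=2^j\Phi/h\quad(0\le j\le J),\qquad b_i=10g\,2^i .$$
The *$(i,j)$-distance* in a graph is the shortest path distance for the edge weights $F_e/a_j+d_e/b_i$.

A *link* for $k$ is an artificial edge $s_kt_k$ with fixed cost zero. For $R\subseteq K$, let $G_i(R)$ be obtained from $G$ by adding a link of length $2^i$ for every commodity in

$$(5)\qquad (R\cap C_i)\cup C_{i-\Delta}\cup C_{i-2\Delta}\cup\cdots.$$

The set $R$ will consist of the commodities already served, and the links will stand for routes already built.

Each commodity has two *terminals*, its origin and its destination, which are *mates* of each other. Terminals of different commodities are regarded as different objects, even if they lie at the same node.

**Definition 2** *A set $Q$ of commodities is isolated for a given distance if each $k\in Q$ has a terminal at distance more than $1$ from every other terminal of $Q$, including its mate. Let $\nu_{ij}(R)$ be the largest size of a subset of $C_i\setminus R$ that is isolated for the $(i,j)$-distance in $G_i(R)$.*

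Isolation is preserved when we pass to a subset of $Q$ or delete links. We first show that isolated sets are the only obstacle to serving the remaining commodities cheaply.

**Lemma 2** *For every $R$ and $i$ there is an edge set $B_i$ of $G_i(R)$ that contains a path of length at most $A2^i$ for each commodity of $C_i\setminus R$, and satisfies*

$$(6)\qquad F(B_i)\le12a_0|C_i\setminus R|+48\sum_{j=0}^{J-1}a_j\,\nu_{ij}(R).$$

**Proof :** Write $\mathrm{dist}_j$ for the $(i,j)$-distance in $G_i(R)$, and write $b=b_i$. If two nodes have $\mathrm{dist}_j\le2$, they are joined by a path of fixed cost at most $2a_j$ and length at most $2b$. We call such a path a *$j$-path*.

The *rank* of $k\in C_i\setminus R$, and of its terminals, is the least $j$ with $\mathrm{dist}_j(s_k,t_k)\le2$. It is at most $J$, because $k$ has a path of fixed cost at most $2\Phi\le a_J$ and length at most $2^i\le b$.

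*Nets.* Let $T_{-1}$ be the set of all terminals of $C_i\setminus R$. For $j=0,\dots,J-1$, scan the terminals of $T_{j-1}$ of rank greater than $j$, in order of nonincreasing rank. If the current terminal $u$ has $\mathrm{dist}_j(u,v)\le2$ for some $v$ already in $T_j$, make $v$ the parent of $u$ and buy a $j$-path between them. Otherwise put $u$ into $T_j$ as its own parent.

A parent has at least the rank of its child. Hence a terminal of rank $r\ge1$ has an ancestor in $T_{r-1}$, and is joined to it by a bought walk of length at most $2Jb$.

*Connecting the ancestors.* For each commodity of rank 0, buy a $0$-path. For each $r\ge1$, build a multigraph $M_r$ on $T_{r-1}$ by scanning the commodities of rank $r$. If the ancestors of the two terminals of $k$ are not yet joined by a path of fewer than $g$ edges of $M_r$, add an edge between them and buy an $r$-path from $s_k$ to $t_k$.

The graph $M_r$ has no cycle of length at most $g$. In the single source case, $T_j$ contains at most one origin. Moreover, the parent of an origin is an origin, since a destination of rank greater than $j$ has $\mathrm{dist}_j>2$ from the source. So in that case all edges of $M_r$ share a vertex. In both cases Lemma 1 shows that $M_r$ has at most $2|T_{r-1}|$ edges.

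Each edge of $M_r$ represents a bought walk of length at most $(4J+2)b$. Every commodity therefore has a path of length at most
$$4Jb+(g-1)(4J+2)b\le6gJb=A2^i.$$
The total fixed cost is at most
$$6\sum_{j=0}^Ja_j|T_{j-1}|=12a_0|C_i\setminus R|+12\sum_{j=0}^{J-1}a_j|T_j|.$$

*Size of the nets.* It remains to prove $|T_j|\le4\nu_{ij}(R)$. The members of $T_j$ have $\mathrm{dist}_j>2$ from each other and from their own mates. So for $u\in T_j$ there is at most one $\pi(u)\in T_j$ within distance 1 of the mate of $u$, and $\pi(u)\ne u$.

Choose a uniformly random subset $Y\subseteq T_j$. Keep $u$ if $u\in Y$ and $\pi(u)$ is undefined or lies outside $Y$. For some $Y$, at least $|T_j|/4$ terminals are kept. A kept terminal is at distance more than 1 from the other kept terminals and from the mates of all kept terminals. The kept terminals thus belong to distinct commodities, and these form an isolated set. ■

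Next we show that isolated sets cannot keep appearing if we add their links one set after another.

**Lemma 3** *Fix $j$. Let $Q_1,\dots,Q_m$ be disjoint sets with $Q_\alpha\subseteq C_{i(\alpha)}$ and $i(1)\le\dots\le i(m)$. Suppose that each $Q_\alpha$ is isolated for the $(i(\alpha),j)$-distance in the graph obtained from $G$ by adding a link of length $2^{i(\alpha)}$ for every commodity of $Q_1\cup\dots\cup Q_{\alpha-1}$. Then*
$$\sum_\alpha|Q_\alpha|\le64g\Phi/a_j .$$

**Proof :** Put $a'=a_j/(8g)$. For a terminal $u$ of $Q_\alpha$, let $W(u)$ be the set of nodes reachable from $u$ in $G$ by a path of fixed cost less than $a'$ and length at most $2^{i(\alpha)}$.

Scan the terminals of $Q_1,Q_2,\dots$ in this order, taking origins first within each set. If $W(u)$ meets $W(v)$ for an existing *center* $v$, assign $u$ to the earliest such center. Otherwise make $u$ a center and assign it to itself. The sets $W(v)$ of the centers are disjoint.

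Let $v$ be a center belonging to $k\in Q_\alpha$, and let $S$ be good for $k$. The path $P_{S,k}$ has weight more than 1 by isolation, and its length is at most $2^{i(\alpha)}\le b_{i(\alpha)}/20$. Its fixed cost therefore exceeds $a'$. Take its first initial segment from $v$ whose fixed cost is at least $a'$. Every edge of this segment has an end in $W(v)$.

Summing over the good coalitions, we see that the edges meeting $W(v)$ contribute at least $a'/2$ to $\Phi$. An edge meets at most two of these sets. Hence there are at most $4\Phi/a'=32g\Phi/a_j$ centers.

Form a multigraph $M$ on the centers, with one edge for each commodity of $\bigcup_\alpha Q_\alpha$, joining the centers of its two terminals. In the single source case all origins are assigned to the first center. By Lemma 1, it suffices to show that $M$ has no cycle of length at most $g$.

Suppose it has one. Let $\alpha$ be the largest index represented on the cycle, and put $i=i(\alpha)$. Take $k\in Q_\alpha$ on the cycle, and let $u$ be its terminal from Definition 2. Starting at the center of $u$, follow the cycle away from $k$ until the next edge belongs to $Q_\alpha$. This may be $k$ itself, reached at its other end. We arrive at the center of a terminal $u'\ne u$ of $Q_\alpha$, having used only commodities of earlier sets.

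Each terminal involved is joined to its center in $G$ by a walk of fixed cost less than $2a'$ and length at most $2\cdot2^i$, because centers are scanned no later than the terminals assigned to them. We can go from $u$ to $u'$ by at most $2g$ such walks and at most $g$ links. Their total weight is at most
$$\frac{4ga'}{a_j}+\frac{5g\,2^i}{b_i}=1,$$
which contradicts the choice of $u$. ■

The following lemma is the main step. It assumes no independence among the commodities.

**Lemma 4** *Let $R$ be a random subset of $K$ with $\Pr[k\notin R]\le p$ for every $k$, where $p>0$. Then for every $j$,*

$$(7)\qquad \sum_i\mathbb E\,\nu_{ij}(R)\le256\,p\,\Delta g\,\Phi/a_j .$$

**Proof :** Let $R^1,\dots,R^m$ be independent copies of $R$, where $m=\lfloor1/(2p)\rfloor+1$. For each $i$ and $\alpha$, choose an isolated set $U_i^\alpha\subseteq C_i\setminus R^\alpha$ of size $\nu_{ij}(R^\alpha)$, as a function of $R^\alpha$ alone. Put
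$$Q_i^\alpha=U_i^\alpha\cap\bigcap_{\beta\ne\alpha}R^\beta .$$
Given $R^\alpha$, each member of $U_i^\alpha$ lies in $Q_i^\alpha$ with probability at least $1-(m-1)p\ge1/2$. Hence $\mathbb E|Q_i^\alpha|\ge\frac12\mathbb E\,\nu_{ij}(R)$.

A commodity of $Q_i^\alpha$ is missing from $R^\alpha$ and from no other copy. So the sets $Q_i^\alpha$ are disjoint, and $Q_i^\beta\subseteq R^\alpha\cap C_i$ for $\beta\ne\alpha$.

Fix the residue of $i$ modulo $\Delta$, and order the corresponding sets lexicographically by $(i,\alpha)$. By (5), every commodity in a set preceding $Q_i^\alpha$ has a link in $G_i(R^\alpha)$. Lemma 3 therefore applies to every outcome of the sampling. Summing over the residues and taking expectations gives
$$\frac m2\sum_i\mathbb E\,\nu_{ij}(R)\le64\Delta g\Phi/a_j .$$
Since $m\ge1/(2p)$, (7) follows. ■

We can now prove the upper bounds.

**Theorem 1** *For the undirected game (1), with arbitrary volumes and ownership,*
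$$\rho(h)\le3\ln\ln h+\ln\ln\ln h+O(1),\qquad \rho_1(h)\le\ln\ln h+\ln\ln\ln h+O(1).$$

**Proof :** Put $p=\varepsilon/A$ and $\theta=\ln(1/p)/(1-\varepsilon)$. Select each coalition $S$ independently with probability $1-e^{-\theta\lambda_S}$, and build $E_S$ for every selected $S$. The expected fixed cost of this step is at most $\theta\Phi$. Let $R$ be the set of commodities for which a good coalition was selected. Then
$$\Pr[k\notin R]\le e^{-\theta(1-\varepsilon)}=p .$$

For every class, also build the edges of $G$ in the set $B_i$ of Lemma 2. By (6) and (7), their expected fixed cost is at most
$$12p\Phi+48\cdot256\,p\Delta gJ\,\Phi=O(\Phi),$$
because $p\Delta gJ=\varepsilon\Delta/(60g)=O(1)$.

We claim that every $k\in C_i$ has a path of length at most $A2^i$ in the network built. We use induction over the finitely many nonempty classes. A commodity of $R\cap C_i$ has a path of length at most $L_k/\varepsilon\le2^i$. By induction, a commodity of $C_{i-\Delta}\cup C_{i-2\Delta}\cup\cdots$ has a path of length at most $A2^{i-\Delta}\le2^i$. Thus every link of $G_i(R)$ can be replaced by a built path that is no longer, and Lemma 2 gives the claim for $C_i\setminus R$.

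The expected length of a shortest built path for $k\in C_i$ is therefore at most
$$L_k/\varepsilon+pA2^i\le(1/\varepsilon+2)L_k\le(\theta+2)L_k .$$
By (4), the expected total cost is at most $(\theta+O(1))z(N)$, and hence so is $c(N)$. Finally, $\theta=\ln(g^2J)+\ln\ln\ln h+O(1)$. We have $g^2J=4J^3$ in general, and $g^2J=4J$ for a single source. ■

The theorem applies to every subgame, so $z(S)\le c(S)\le O(\log\log h)\,z(S)$ for all $S$. By a standard reduction it also covers buy-at-bulk costs.

**Corollary 1** *The bounds of Theorem 1 hold if each edge $e$ costs $f_e(y)$ when it carries total volume $y$, where the functions $f_e$ on $[0,\infty)$ are concave and nondecreasing with $f_e(0)=0$.*

**Proof :** Only finitely many positive loads can occur. At each of them take a supporting line $F+dy$ of $f_e$. Its coefficients are nonnegative. Replace $e$ by parallel edges with these fixed costs and lengths. Every routing can be realized in the new graph at the same cost. Since $f_e$ is subadditive, using several of the parallel edges saves nothing. So $c$ is unchanged. ■

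## 4 Games with a Large Core Gap

In the constructions of this section, the players are the commodities themselves. We begin with a set cover instance of a familiar kind.

**Lemma 5** *For every large integer $a$ and $H=\lceil a^3e^a\rceil$, there is a family of $a^4$ subsets of $\{1,\dots,H\}$ such that every element lies in exactly $a^3$ of them and no $a^2$ of them cover all elements.*

**Proof :** Let each element independently choose a uniformly random collection of $a^3$ of the sets. An element avoids $a^2$ given sets with probability at least
$$\Big(1-\frac a{a^2-1}\Big)^{a^2}\ge e^{-a-3}.$$
These sets therefore cover all elements with probability at most $\exp(-a^3/e^3)$. There are at most $\exp(4a^2\ln a)$ choices of the sets, and a union bound finishes the proof. ■

The next construction follows [8]. It shows that the single source bound has the correct leading constant.

**Theorem 2** *We have $\rho_1(h)\ge\ln\ln h-O(\ln\ln\ln h)$, even for unit volumes.*

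**Proof :** Take the family of Lemma 5, and put $r=H^2$. For each set $\sigma$ make a path, called its *rail*, which we identify with $[0,1]$. Its nodes are the multiples of $r^{-H}$, and each edge has fixed cost $r^{-H}$ and length zero. The points 0 of all rails are identified to form the source.

For $1\le i\le H$, a *position of level $i$* is a multiple of $r^{-i}$ in $(0,1)$ that is not a multiple of $r^{-(i-1)}$. For each such position $x$, add a node $v_x$ and a commodity of volume $H^{-9i-2}$ from the source to $v_x$. Join $v_x$ to the point $x$ of every rail $\sigma\ni i$ by a *connector of level $i$*, with fixed cost zero and length $H^{7i}$.

The commodities whose levels lie in $\sigma$ can be served by rail $\sigma$ and their own connectors. Give this coalition weight $a^{-3}$. Then each commodity has total weight one, and
$$z(N)\le a+\sum_{i=1}^Hr^iH^{-9i-2}H^{7i}=a+1/H .$$

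We show that $c(N)\ge(1-2/H)a^2$. Consider an optimal routing. We may assume that its cost is at most $a^2\le H$.

Fix $i$, and cut $[0,1]$ into *blocks* of width $r^{-(i-1)}$, each consisting of $r$ *gaps* of width $r^{-i}$. Call a block *spoiled* if a commodity of level $i$ inside it uses a connector of higher level. Such a commodity pays at least $H^5r^{-i}$. So there are at most $H^{-4}r^i$ spoiled blocks, and their total width is at most $H^{-2}$.

Call a gap *covered* if it is built entirely on some rail $\sigma\ni i$. We claim that an unspoiled block has at most one uncovered gap. Suppose it has two, and take a position $x$ of level $i$ between them. The path from $v_x$ to the source must reach the outer end of one of the two gaps. Until then it stays in the interior of the block, where it can change rails only through connectors of level $i$. It therefore crosses one of the two gaps on a single rail containing $i$, a contradiction.

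The spoiled blocks and the uncovered gaps thus have total width at most $2H^{-2}$ for each $i$. Outside a subset of $[0,1]$ of measure $2/H$, the rails built at a point cover all elements, so there are more than $a^2$ of them. This proves the bound on $c(N)$. For large $a$ the core gap is at least $a-1$.

To obtain unit volumes, multiply all volumes by $H^{9H+2}$ and divide all lengths by the same number. Then split each commodity into unit commodities, with distinct destinations attached to $v_x$ by free edges. The value $c(N)$ and the cost of our fractional cover are unchanged, and there are at most $H^{9H}$ commodities. The largest $a$ with $H^{9H}\le h$ satisfies $a\ge\ln\ln h-O(\ln\ln\ln h)$. ■

That example uses unrelated fixed and routing costs. With several sources, the same order occurs when both costs are proportional to a single length.

**Theorem 3** *There are undirected games with at most $h$ commodities, unit volumes and $d_e/F_e$ independent of $e$, whose core gap is $\Omega(\log\log h)$.*

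**Proof :** Let $m$ be a large even integer, and put
$$\mu=2m\binom m{m/2},\qquad \ell=\lceil\log_2\mu\rceil+9,\qquad \gamma=2\mu^2(\ell+1)^2,\qquad w=4\gamma(\mu m^2\ell^2)^\gamma .$$

*Routes.* There are $m$ colors, and $w$ *trunks* of each color. A *type* is a set of $m/2$ colors. Take $2mw$ commodities of each type, which makes $\mu w$ in all. For each color in its type, a commodity receives a *route*. This is a sequence of $\ell$ slots, each filled independently with a uniformly random trunk of that color. Each color has $\mu w/2$ routes.

Let $I$ be the multigraph on the commodities, routes and trunks in which each route is joined to its commodity and to the trunk in each of its slots. We want two properties.

(a) No set of at most $w/2$ trunks of one color wholly contains $w/4$ routes.

(b) $I$ has no cycle of length at most $\gamma$.

A fixed set violates (a) with probability at most
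$$\binom{\mu w/2}{w/4}2^{-\ell w/4}\le(2e\mu2^{-\ell})^{w/4}\le2^{-3w/2}.$$
So (a) fails with probability at most $m2^{-w/2}<1/2$.

Every cycle of $I$ contains a trunk. A cycle through $u$ trunks is described by $u$ ordered pairs of slots, where the two slots of a pair belong to the same commodity and all $2u$ slots are distinct. There are at most $(\mu wm^2\ell^2)^u$ descriptions, and each is realized with probability at most $w^{-u}$. The expected number of cycles of length at most $\gamma$ is therefore at most $\gamma(\mu m^2\ell^2)^\gamma=w/4$.

Hence some outcome satisfies (a) and has at most $w$ such cycles. For each of these cycles, delete a commodity that has a route on it, together with all its routes. Now (a) and (b) both hold. In particular, the trunks of any route are distinct.

*The network.* A commodity $k$ has two nodes $s_k,t_k$. A trunk $e$ is an edge $e^-e^+$ of fixed cost 1. In both cases we call the two nodes its *poles*. For each route $r=(e_1,\dots,e_\ell)$ of $k$, add nodes $r_0,\dots,r_\ell$ and the *connectors*
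$$s_kr_0,\qquad r_{i-1}e_i^-,\quad e_i^+r_i\ \ (1\le i\le\ell),\qquad r_\ell t_k,$$
each of fixed cost $1/(2\mu(\ell+1))$. The length of every edge is its fixed cost divided by $\mu(\ell+1)$. Thus every edge has length at least $1/\gamma$.

The commodities whose type contains a given color can use their routes of that color. They pay at most $w$ for trunks, $w/2$ for connectors and $w/2$ for routing. Giving each of these $m$ coalitions weight $2/m$, we get $z(N)\le4w$.

*The cost of the grand coalition.* Fix an optimal network. Call a color *light* if at most $w/4$ of its trunks are built. If more than $m/2$ colors are not light, then $c(N)\ge mw/8$. Suppose instead that some type consists of light colors only.

For each light color, start with the set $Y$ of its built trunks. As long as some route of that color has exactly one trunk outside $Y$, add that trunk to $Y$. Each addition puts a new route wholly inside $Y$. By (a), fewer than $w/4$ additions occur, and the final $Y$ wholly contains fewer than $w/4$ routes.

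Let $X$ be the set of trunks of light colors that lie outside these final sets. No trunk of $X$ is built, and no route contains exactly one trunk of $X$. Call a commodity *blocked* if each of its routes contains a trunk of $X$. The chosen type has at least $2mw-w-mw/8\ge mw$ blocked commodities.

We claim that any path that uses no edge of $X$ and joins the poles of a blocked commodity, or of a trunk of $X$, has more than $\gamma$ edges. Otherwise, take a counterexample $P$ with the fewest edges, joining the poles of $x$.

Map each node of the network to the commodity, route or trunk to which it belongs. Each edge of $I$ is the image of exactly two connectors, one at each pole of its commodity or trunk. By (b), the image of $P$ is a tree. The interior of $P$ avoids the poles of $x$, so it begins and ends in nodes of the same route $r$.

Arrange $r_0,\dots,r_\ell$ in a cycle whose sides are labeled by the $\ell$ trunks and the commodity of $r$. The interior of $P$ goes from one end of side $x$ to the other. Whenever it leaves the nodes of $r$ through a pole of some $y\ne x$, it must return through the other pole of $y$, because its image is a tree and $P$ is simple. Such an excursion moves along side $y$. Consequently $P$ makes an excursion along every side other than $x$.

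One of these sides is a trunk of $X$. The corresponding excursion contains a shorter counterexample, which proves the claim.

Each blocked commodity therefore pays at least 1 for routing, and $c(N)\ge mw$. In either case the core gap is at least $m/32$. There are at most $\mu w\le2^{2^{O(m)}}$ commodities, so we can take $m=\Omega(\log\log h)$. ■

Theorems 1–3 give $\rho(h)=\Theta(\log\log h)$ and $\rho_1(h)=(1+o(1))\ln\ln h$. The next proposition explains the restrictions in our model.

**Proposition 1** *Suppose that we allow directed arcs, or routing costs that depend arbitrarily on the commodity, or fixed costs on nodes. In each case there are single source games with at most $h$ commodities and core gap at least $\ln h-O(\ln\ln h)$.*

**Proof :** Use Lemma 5. Join a source to one node for each set, and join each set to its elements. Each element is the destination of one commodity.

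In the first case, direct all edges away from the source and give fixed cost 1 to the arcs leaving it. In the second, use the same fixed costs on undirected edges, and give the edges at each element a prohibitive routing cost for all other commodities. In the third, give each set node fixed cost 1. All other costs are zero.

In each case $c(N)>a^2$ and $z(N)\le a$, and there are $H$ commodities with $a=\ln H-O(\ln\ln H)$. ■

Finally we compare $z(N)$ with the Lagrangean bound. Kubo and Kasugai [14] dualize flow conservation and solve a subproblem on each arc, in which each commodity sends at most one unit. By Geoffrion's theorem [10], the corresponding bound for the undirected game is

$$(8)\qquad z_{LP}=\min\Big\{\sum_eF_ey_e+\sum_{k,P}q_kd(P)f_{kP}\ \Big|\ f\ge0,\ \sum_Pf_{kP}=1,\ \sum_{P\ni e}f_{kP}\le y_e\le1\Big\},$$

where $P$ ranges over the paths of $k$, and the constraints hold for all $k$ and $e$. This is the total that their allocation collects.

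**Proposition 2** *We always have $z_{LP}\le z(N)\le c(N)$. There are undirected single source games with $h$ commodities in which $z_{LP}/z(N)=O(\log\log h/\log h)$.*

**Proof :** Given an optimal fractional cover, route each $k$ on the paths $P_{S,k}$ in proportion to $\lambda_S$, and put $y_e=\min\{1,\sum_{S:\,e\in E_S}\lambda_S\}$. This solution of (8) costs at most $z(N)$. The inequality $z(N)\le c(N)$ is immediate.

Theorem 1.3 of [11] gives undirected instances with edge costs and $h$ commodities sharing one endpoint, for which $c(N)/z_{LP}=\Omega(\log h)$. By Theorem 1, the same instances have $c(N)/z(N)=O(\log\log h)$. ■

## 5 Concluding Remarks

For undirected networks with edge costs and a common routing cost per unit of volume, the best lower bound game with a nonempty core loses a factor $\Theta(\log\log h)$ in the worst case. The Lagrangean one loses $\Theta(\log h)$.

Theorem 1 does not give a polynomial algorithm for the allocation. The total of such an allocation estimates $c(N)$ within a factor $O(\log\log h)$, so the polylogarithmic hardness of approximation proved by Andrews [3] leaves little hope for one in general. We have also not determined the leading constant for several sources. Our bounds place $\rho(h)/\ln\ln h$ between $1-o(1)$ and $3+o(1)$.
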